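# Exact approximation thresholds for one-sided σ-smooth functions and other second-order classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided $\sigma$-smoothness (OSS), DR-submodularity and concavity are all linear inequalities in the value, gradient and Hessian of a function along non-negative directions. We determine the oracle approximability of every class of non-negative functions defined by such inequalities, with coefficients depending on $\|x\|_1$, provided that the inequalities bound the Hessian from above and admit all non-negative linear functions. Here the feasible set is a compact convex set of non-negative vectors of unit $\ell_1$-norm, and the function is defined on a truncated cone over it. Each class has a constant $\rho$, given by a problem about functions of two variables. One gradient method, with weights depending only on the class, reaches expected value $\rho\cdot OPT-\epsilon G$ with $O(\log n/\epsilon^2)$ stochastic gradients of $\ell_\infty$-size $G$. Every larger ratio needs $2^{\Omega(n)}$ queries.

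For monotone OSS functions we solve the two-variable problem. With $p=2\sigma+1$, the threshold is
$$\rho_\sigma=1-\exp\Big(-\int_0^1\frac{p\,t^{p-1}}{(1+t)^p-t^p}\,dt\Big),$$
which is asymptotic to $4^{-\sigma}$. For this class the threshold holds over arbitrary compact convex subsets of $[0,1]^n$, with no bound on the derivatives. This settles the dependence on $\sigma$ in the oracle model, a question raised by Ghadiri, Santiago and Shepherd.

## 1 Introduction

This paper asks how well a non-concave function can be maximized when its second derivatives are controlled only along non-negative directions. The motivating case is that of a one-sided $\sigma$-smooth (OSS) function, which satisfies
$$u^T\nabla^2F(x)u\le 2\sigma\,\frac{\|u\|_1}{\|x\|_1}\,u^T\nabla F(x)\qquad\text{for all } u\ge 0,\ x\neq 0. \tag{1}$$
The task is to approximate $OPT=\max\{F(x):x\in P\}$ for a convex set $P$ that need not be down-closed. In the deterministic setting an oracle returns values and derivatives of $F$. In the stochastic setting it returns unbiased estimates of $\nabla F$.

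Ghadiri, Santiago and Shepherd [1] introduced (1) to extend the multilinear framework from submodular functions to diversity functions. For monotone $F$ and down-closed $P$, their continuous process has ratio $1-\exp(-(1-\alpha)(\alpha/(1+\alpha))^{2\sigma})$ for any $\alpha\in[0,1)$. Their hardness bound is of order $1/\sigma$ and assumes the planted clique conjecture. They left the correct dependence on $\sigma$ open.

Zhang, Cheng, Wu, Xu and Du [2] considered parallel and stochastic algorithms without down-closedness. They state the ratio $1-\exp(-(\alpha/(1+\alpha))^{2\sigma})-\epsilon$ for every $\alpha\in(0,1]$. We show that the case $\alpha=1$ cannot hold for any $\sigma>0$. Apart from that statement, the best ratio we know of is $1-\exp(-4^{-\sigma}/(2\sigma+1))$, proved for matroid polytopes by Pedramfar and Aggarwal [3].

The algorithm of [3] follows a weighted average of the gradients $\nabla F(tx)$ along the ray through $x$. This idea comes from the non-oblivious local search of Filmus and Ward [4]. Zhang et al. [5] adapted it to continuous functions, and it is formalized as upper linearization in [6]. Lower bounds usually hide an optimal set in a nearly symmetric function [7, 8, 9]. Both the weights and the hard functions have been designed one class at a time. Recent optimal results for particular DR-submodular problems appear in [10, 11].

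We show that these two techniques are dual to each other, so that they meet for all the classes considered here. The statement is similar in spirit to Raghavendra's theorem for constraint satisfaction [12], and it is unconditional in the oracle model.

### 1.1 Main Contributions

- **A general threshold (Theorems 1 and 2).** Fix any one-sided rule (Definition 2), and consider feasible sets whose points have unit $\ell_1$-norm (Definition 3). There are a constant $\rho$ and a weight measure for which the Ray-Weighted Gradient algorithm has expected value at least $\rho\cdot OPT-2G\sqrt{\ln n/T}$ after $T$ stochastic gradient queries. The same guarantee holds online. Ratio $\rho+\epsilon$ requires exponentially many exact queries, however adaptively they are chosen. For a general rule the weights come from duality and are not explicit. Appendix B treats two-sided rules under a strict feasibility assumption.

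- **The threshold for monotone OSS functions (Theorems 3 and 4).** Over any compact convex $P\subseteq[0,1]^n$, a deterministic algorithm with explicit weights attains $(1-\epsilon)\rho_\sigma$ using $\mathrm{poly}(n,\sigma,1/\epsilon)$ queries. It needs no Lipschitz or locality assumption. Ratio $\rho_\sigma+\epsilon$ requires exponentially many queries, even under a cardinality constraint.

The following table compares $\rho_\sigma$ with the ratio of [3].

| $\sigma$ | $0$ | $1/2$ | $1$ | $2$ | $\sigma\to\infty$ |
|---|---|---|---|---|---|
| Ratio in [3] | 0.632 | 0.221 | 0.080 | 0.012 | $\sim4^{-\sigma}/(2\sigma+1)$ |
| Threshold $\rho_\sigma$ | 0.632 | 0.363 | 0.197 | 0.054 | $\sim4^{-\sigma}$ |

### 1.2 Organization

Section 2 defines rules and their thresholds. Section 3 gives the general algorithm and the matching lower bound. Section 4 treats OSS functions, and Section 5 concludes. The appendices contain further examples and the extension to two-sided rules.

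## 2 Preliminaries

Let $\Delta_n=\{u\ge0:\|u\|_1=1\}$, with $n\ge2$, and write $x(A)=\sum_{i\in A}x_i$. All objective functions are non-negative on their domain and $C^2$ on a neighbourhood of it. Fix a number $S\ge1$.

**Definition 1 (Rule).** A *test* consists of $s\in[0,S]$, $\alpha\in\mathbb R$, $\beta\in\mathbb R^m$ and a symmetric $m\times m$ matrix $\Gamma$, for some $m$. A function $F$ passes the test if
$$\sum_{i,j}\Gamma_{ij}\,u_i^T\nabla^2F(x)u_j\ \le\ \alpha F(x)+\sum_i\beta_i\,u_i^T\nabla F(x) \tag{2}$$
for all $u_1,\dots,u_m\in\Delta_n$ and all $x$ in its domain with $\|x\|_1=s$. A *rule* $\mathcal R$ is any set of tests. The function $F$ *obeys* $\mathcal R$ if it passes all of them.

**Definition 2 (One-sided).** A rule is *one-sided* if:

1. every $\Gamma$ in it is copositive, that is, $c^T\Gamma c\ge0$ for all $c\ge0$;
2. every linear function with non-negative coefficients obeys it.

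The second condition holds whenever $\alpha\ge0$ and $\beta\ge0$ in all tests. Monotonicity consists of the tests with $m=1$ and $(\Gamma,\alpha,\beta)=(0,0,1)$. Condition (1) consists of those with $(\Gamma,\alpha,\beta)=(s,0,2\sigma)$. Together they form a one-sided rule $\mathcal R_\sigma$.

**Definition 3 (Instance).** An instance of $\mathcal R$ consists of a compact convex set $P\subseteq\Delta_n$, a domain $K$ with
$$\{tx:x\in P,\ 0\le t\le S\}\subseteq K\subseteq\{x\ge0:\|x\|_1\le S\},$$
and a function $F$ that obeys $\mathcal R$ on $K$. An algorithm knows $P$ and $K$ and may query any point of $K$.

After scaling, the possible sets $P$ include matroid base polytopes and perfect matching polytopes. An *exact query* returns $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)$. A *stochastic query* returns a fresh random vector $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g\|_\infty^2\le G^2$. We measure complexity by the number of queries.

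**Definition 4 (Threshold).** Let $\mathcal C$ be the convex cone of functions $\Phi(a,b)$ that obey $\mathcal R$ on the triangle $\{a,b\ge0,\ a+b\le S\}$. Put
$$D\Phi(t)=\partial_a\Phi(0,t)-\partial_b\Phi(0,t),\qquad 0\le t\le S.$$
Call $\Phi\in\mathcal C$ *deceptive* if $D\Phi\le0$. For a one-sided rule, define
$$\rho(\mathcal R)=\inf\Big\{\frac{\Phi(0,1)}{\Phi(1,0)}:\ \Phi\text{ deceptive},\ \Phi(1,0)>0\Big\}.$$

Along the $b$-axis, the gradient of a deceptive function never favours $a$. The function $a+b$ shows that $\rho(\mathcal R)\in[0,1]$.

**Lemma 1 (Substitution).** Let $F$ obey $\mathcal R$ on $K$, and let $U$ be a matrix whose columns lie in $\Delta_n$. Then $y\mapsto F(Uy)$ obeys $\mathcal R$ on $\{y\ge0:Uy\in K\}$.

*Proof.* The map $U$ preserves non-negativity and the $\ell_1$-norm of non-negative vectors. By the chain rule, (2) at $y$ with directions $u_i$ is (2) for $F$ at $Uy$ with directions $Uu_i$. ∎

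**Lemma 2 (Standard tools).**

(a) [13] Let $P\subseteq\Delta_n$ be compact and convex, let $H(x)=-\sum_ix_i\ln x_i$, and let $\gamma>0$. If $x_\tau$ maximizes $\gamma\sum_{j<\tau}\langle g_j,x\rangle+H(x)$ over $P$, then for every $z\in P$,
$$\sum_{\tau\le T}\langle g_\tau,z-x_\tau\rangle\le\frac{\ln n}{\gamma}+\gamma\sum_{\tau\le T}\|g_\tau\|_\infty^2.$$

(b) [14] If $X$ is the sum of $k$ numbers drawn without replacement from a list of numbers in $[0,L]$, then $\Pr[X\ge\mathbb EX+t]\le\exp(-2t^2/(kL^2))$ for $t>0$.

(c) [15] A halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

## 3 Ray-Weighted Gradient (RWG) Algorithm for One-Sided Rules

In this section $\mathcal R$ is a one-sided rule and $\rho=\rho(\mathcal R)$.

### 3.1 RWG Algorithm Design

The algorithm is entropic online linear optimization, fed with gradients from a random point on the ray through the current solution. This template is taken from [5, 6]. The new ingredient is the measure $w$, which Lemma 3 supplies for every rule. Write $|w|$ for its total mass.

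> **Algorithm 1: RWG**
>
> **Input:** $P$, a stochastic oracle, $G$, $T$, and a non-negative measure $w$ on $[0,S]$ with $|w|\le1$.
>
> 1. Set $\gamma=\sqrt{\ln n/T}\,/G$.
> 2. For $\tau=1,\dots,T$:
>    - Let $x_\tau$ maximize $\gamma\sum_{j<\tau}\langle g_j,x\rangle+H(x)$ over $P$.
>    - With probability $|w|$, draw $t$ from $w/|w|$ and let $g_\tau$ be a stochastic gradient at $tx_\tau$. Otherwise let $g_\tau=0$.
> 3. Return a point $\hat x$ chosen uniformly from $x_1,\dots,x_T$.

### 3.2 Approximation Ratio of RWG Algorithm

**Lemma 3 (Optimal weights).** There is a non-negative measure $w$ on $[0,S]$ with $|w|\le1$, depending only on $\mathcal R$ and $S$, such that for every instance and all $x,z\in P$,
$$\int\langle\nabla F(tx),z-x\rangle\,dw(t)\ \ge\ \rho F(z)-F(x). \tag{3}$$

*Proof.* Let $J(\Phi)=\Phi(0,1)-\rho\,\Phi(1,0)$. By the definition of $\rho$, we have $J(\Phi)\ge0$ for every deceptive $\Phi$. For a continuous function $f$ on $[0,S]$, define
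$$V(f)=\inf\{J(\Phi):\ \Phi\in\mathcal C,\ D\Phi+f\le0\}.$$

The linear function $\Phi_1(a,b)=b$ lies in $\mathcal C$, with $D\Phi_1=-1$ and $J(\Phi_1)=1$. Taking a multiple of $\Phi_1$ gives
$$V(f)\le\max\{0,\max f\}. \tag{4}$$
If $\Phi$ is feasible for $V(f)$, then $\Phi+\|f\|_\infty\Phi_1$ is deceptive. Hence $V(f)\ge-\|f\|_\infty$, so $V$ is finite and $V(0)=0$. Since $\mathcal C$ is a convex cone and $D$ and $J$ are linear, $V$ is subadditive and positively homogeneous.

By the Hahn–Banach theorem there is a linear functional $\ell\le V$ on $C[0,S]$. By (4), $\ell(f)\le0$ whenever $f\le0$, and $\ell(1)\le1$. The Riesz representation theorem therefore gives a non-negative measure $w$ with $|w|\le1$ and $\ell(f)=\int f\,dw$. Every $\Phi\in\mathcal C$ is feasible for $V(-D\Phi)$, so
$$-\int D\Phi\,dw\le J(\Phi)\qquad\text{for all }\Phi\in\mathcal C.$$

Now take $\Phi(a,b)=F(az+bx)$. Since $P$ is convex, $az+bx\in K$ throughout the triangle. Lemma 1 gives $\Phi\in\mathcal C$. Moreover $D\Phi(t)=\langle\nabla F(tx),z-x\rangle$ and $J(\Phi)=F(x)-\rho F(z)$. This proves (3). ∎

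**Theorem 1.** With the measure of Lemma 3, RWG makes at most $T$ stochastic queries. On every instance of the one-sided rule $\mathcal R$,
$$\mathbb EF(\hat x)\ \ge\ \rho\cdot OPT-2G\sqrt{\ln n/T}.$$
More generally, suppose that step $\tau$ queries $F_\tau$, where $F_1,\dots,F_T$ is a fixed sequence of functions obeying $\mathcal R$ on $K$. Then
$$\mathbb E\sum_\tau F_\tau(x_\tau)\ \ge\ \rho\max_{z\in P}\sum_\tau F_\tau(z)-2G\sqrt{T\ln n}.$$

*Proof.* Fix $z\in P$. Given the earlier steps, $g_\tau$ has mean $\int\nabla F_\tau(tx_\tau)\,dw(t)$, and $\mathbb E\|g_\tau\|_\infty^2\le G^2$. By (3) and Lemma 2(a),
$$\mathbb E\sum_\tau\big(\rho F_\tau(z)-F_\tau(x_\tau)\big)\le\mathbb E\sum_\tau\langle g_\tau,z-x_\tau\rangle\le\frac{\ln n}\gamma+\gamma TG^2=2G\sqrt{T\ln n}.$$
The first claim is the case $F_\tau=F$. ∎

### 3.3 Number of Oracle Queries Needed to Exceed the Threshold

A deceptive function conceals the advantage of $a$ only to first order. The next lemma conceals it on a whole strip, without leaving the class.

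**Lemma 4 (Flattening).** Let $\Phi$ be deceptive, let $0<\delta\le1/2$, and let $\chi$ be a continuous probability density supported in $[\delta,2\delta]$. Put $\Phi^0(a,b)=\Phi(0,a+b)$ and
$$\tilde\Phi(a,b)=\int_{-\infty}^a\chi(\xi)\,\Phi(a-\xi,b+\xi)\,d\xi+\Phi^0(a,b)\int_a^\infty\chi(\xi)\,d\xi.$$
Then $\tilde\Phi\in\mathcal C$. Moreover $\tilde\Phi=\Phi^0$ for $a\le\delta$, and $\tilde\Phi(1,0)=\int\chi(\xi)\Phi(1-\xi,\xi)\,d\xi$.

*Proof.* Non-negativity and the last two claims are immediate. Put $\bar\chi(a)=\int_a^\infty\chi$. When we differentiate once, the boundary terms at $\xi=a$ cancel:
$$\nabla\tilde\Phi(a,b)=\int_{-\infty}^a\chi(\xi)\,\nabla\Phi(a-\xi,b+\xi)\,d\xi+\bar\chi(a)\nabla\Phi^0(a,b). \tag{5}$$
Let $e_1=(1,0)^T$. Since $\nabla\Phi(0,a+b)-\nabla\Phi^0(a,b)=D\Phi(a+b)\,e_1$, a second differentiation gives
$$\nabla^2\tilde\Phi(a,b)=\int_{-\infty}^a\chi(\xi)\,\nabla^2\Phi(a-\xi,b+\xi)\,d\xi+\bar\chi(a)\nabla^2\Phi^0(a,b)+\chi(a)\,D\Phi(a+b)\,e_1e_1^T. \tag{6}$$
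In particular $\tilde\Phi$ is $C^2$.

Fix a test with $s=a+b$ and directions $u_1,\dots,u_m$. Each point $(a-\xi,b+\xi)$ has norm $s$, so $\Phi$ satisfies (2) there. By Lemma 1, $\Phi^0$ satisfies (2) at $(a,b)$. Since (2) is linear, it holds for $\tilde\Phi$ if the last term of (6) is omitted.

That term adds $\chi(a)\,D\Phi(s)\,c^T\Gamma c$ to the left side, where $c_i=e_1^Tu_i\ge0$. This quantity is non-positive, because $D\Phi\le0$ and $\Gamma$ is copositive. ∎

**Theorem 2.** Let $\mathcal R$ be one-sided and $\epsilon\in(0,1]$. There is $c>0$ such that for all large $n$ the following holds. For every randomized algorithm making at most $M$ exact queries, there is an $n$-dimensional instance on which it finds a feasible point of value at least $(\rho+\epsilon)OPT$ with probability at most $(M+1)e^{-cn}$.

These instances have $OPT\ge1/2$, and their first and second partial derivatives are bounded independently of $n$.

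*Proof.* We use the hidden-set method of [7, 8, 9]. Choose a deceptive $\Phi$ with $\Phi(1,0)=1$ and $\Phi(0,1)\le\rho+\epsilon/4$. By continuity, choose $\delta$ so that the function of Lemma 4 has $\tilde\Phi(1,0)\ge1-\epsilon/4$. Let $k=\lfloor\delta n/(2S)\rfloor$ and
$$P=\Delta_n\cap[0,1/k]^n,\qquad K=\{x\in[0,S/k]^n:\|x\|_1\le S\}.$$
For a uniformly random $k$-element set $A\subseteq[n]$, define
$$F_A(x)=\tilde\Phi\big(x(A),\,x([n]\setminus A)\big).$$
By Lemmas 1 and 4, $F_A$ obeys $\mathcal R$. Its partial derivatives are partial derivatives of $\tilde\Phi$, so they are bounded independently of $n$. Also $OPT\ge F_A(\mathbf 1_A/k)\ge1-\epsilon/4$.

Let $F^0(x)=\Phi(0,\sum_ix_i)$. For fixed $x\in K$ we have $\mathbb E\,x(A)\le Sk/n\le\delta/2$. Lemma 2(b) gives
$$\Pr[x(A)\ge\delta]\le\exp\big(-\delta^2k/(2S^2)\big)\le e^{-cn}$$
for a constant $c>0$. If $x(A)<\delta$, then $F_A$ and $F^0$ agree near $x$.

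Fix the algorithm's random bits and run it on $F^0$. Its queries and its output form at most $M+1$ points that do not depend on $A$. Except with probability $(M+1)e^{-cn}$, all of them satisfy $x(A)<\delta$. In that case the run on $F_A$ is identical, and its output has value
$$\Phi(0,1)\le\rho+\epsilon/4<(\rho+\epsilon)(1-\epsilon/4).$$
Averaging over the random bits and then fixing $A$ proves the theorem. ∎

On these instances, ratio $\rho-\epsilon$ costs $O(\log n)$ gradient queries by Theorem 1, while ratio $\rho+\epsilon$ costs $2^{\Omega(n)}$ exact queries.

## 4 Sliced Ray-Cutting (SRC) Algorithm for OSS Functions

Let $F$ be a monotone non-negative function satisfying (1) on $[0,1]^n$. Let $P\subseteq[0,1]^n$ be any non-empty compact convex set. We use the notation
$$p=2\sigma+1,\qquad Q(t)=(1+t)^p-t^p,\qquad\lambda(t)=\frac{p\,t^{p-1}}{Q(t)},\qquad\Lambda(t)=\int_0^t\lambda,$$
so that $\rho_\sigma=1-e^{-\Lambda(1)}$. We also use Young's inequality
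$$p\,y^{p-1}\le1+(p-1)y^p\qquad(0<y<1), \tag{7}$$
which is strict when $p>1$.

### 4.1 SRC Algorithm Design

The algorithm cuts $P$ into slices of constant norm and treats them in parallel. For OSS functions the weights can be placed on finitely many points. An inequality of the form (3) then gives a cutting plane, so no gradient bound is needed.

For an integer $N$ and $1\le j\le N$, let $t_j=j/N$ and $t_0=0$, and set
$$d_j=\frac{t_j^p-t_{j-1}^p}{p\,t_j^{p-1}},\qquad\mu_j=d_j\lambda(t_j),\qquad m_j=\prod_{i=j}^N\frac1{1+\mu_i},\qquad w_j=m_jd_j.$$
Since $d_j\le1/N$, we have $\sum_jw_j\le1$.

> **Algorithm 2: SRC**
>
> **Input:** $F$, $P$, $\sigma$, and $\epsilon\in(0,1)$.
>
> 1. Set $N=\lceil5p/\epsilon\rceil$. Let $r_0\le\dots\le r_N$ be equally spaced from $\min_P\|x\|_1$ to $\max_P\|x\|_1$. Let $P_i=\{x\in P:\|x\|_1=r_i\}$.
> 2. For each $i$ in parallel, start with $C=P_i$ and repeat $\lceil3n\ln N\rceil$ times:
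>    - Let $x$ be the centroid of $C$.
>    - Query $F(x)$ and compute $g=\sum_jw_j\nabla F(t_jx)$.
>    - Replace $C$ by $\{z\in C:\langle g,z-x\rangle\ge0\}$.
> 3. Return the best centroid queried.

### 4.2 Approximation Ratio of SRC Algorithm

Part (b) of the next lemma integrates the growth estimate of [1, Lemma 1].

**Lemma 5.** Let $x,z\in[0,1]^n$ with $x\ne0$ and $\|z\|_1\le\|x\|_1$.

(a) On $[0,1]$, $F(tx)$ is a concave function of $t^p$. In particular $F(tx)\ge t^pF(x)$.

(b) For $0<t\le1$, we have $\langle\nabla F(tx),z\rangle\ge\lambda(t)\,\big(F(z)-F(tx)\big)$.

*Proof.* (a) For $f(t)=F(tx)$, condition (1) gives $f''\le(p-1)f'/t$. Hence $f'(t)/t^{p-1}$ is non-increasing, which is the stated concavity. The second claim follows from $f(0)\ge0$.

(b) Let $u=(z-tx)\vee0$ and $\varphi(\tau)=F(tx+\tau u)$ for $\tau\in[0,1]$. Since $\|u\|_1\le\|x\|_1$ and $\varphi'\ge0$, condition (1) gives $\varphi''\le(p-1)\varphi'/(t+\tau)$. Thus
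$$\varphi'(\tau)\le\varphi'(0)\big((t+\tau)/t\big)^{p-1}.$$
Integration gives $\varphi(1)-\varphi(0)\le\varphi'(0)/\lambda(t)$. By monotonicity, $\varphi(1)\ge F(z)$ and $\varphi'(0)\le\langle\nabla F(tx),z\rangle$. ∎

**Lemma 6.** For $x,z$ as in Lemma 5,
$$\sum_{j=1}^Nw_j\langle\nabla F(t_jx),z-x\rangle\ \ge\ e^{-2p/N}\rho_\sigma F(z)-F(x).$$

*Proof.* Let $E_j=F(z)-F(t_jx)$. Lemma 5(a) gives $d_j\langle\nabla F(t_jx),x\rangle\le E_{j-1}-E_j$. Together with Lemma 5(b), this yields
$$d_j\langle\nabla F(t_jx),z-x\rangle\ge(1+\mu_j)E_j-E_{j-1}.$$
Multiply by $m_j$ and sum. The right side telescopes to $E_N-m_1E_0$, which is at least $(1-m_1)F(z)-F(x)$.

It remains to bound $m_1$. We have $Q(t)\ge(1+t)^{p-1}\ge1$. Therefore $0\le Q'\le pQ$, and $\mu_j=(t_j^p-t_{j-1}^p)/Q(t_j)\le p/N$. Consequently
$$\ln(1+\mu_j)\ge\frac{\mu_j}{1+\mu_j}\ge e^{-p/N}\mu_j\ge e^{-2p/N}\int_{t_{j-1}}^{t_j}\lambda.$$
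So $1-m_1\ge1-\exp(-e^{-2p/N}\Lambda(1))\ge e^{-2p/N}\rho_\sigma$, by the concavity of $1-e^{-v}$. ∎

**Theorem 3.** Let $F$ be monotone, non-negative and $\sigma$-OSS on $[0,1]^n$, and let $P\subseteq[0,1]^n$ be compact and convex. Let $\epsilon\in(0,1)$ and $N=\lceil5(2\sigma+1)/\epsilon\rceil$.

(a) SRC returns $x\in P$ with $F(x)\ge(1-\epsilon)\rho_\sigma OPT$. It uses $O(n\log N)$ rounds, each with $O(N^2)$ value and gradient queries.

(b) With $T$ rounds of at most $N+1$ stochastic queries, followed by $N+1$ value queries, one can find $x\in P$ with
$$\mathbb EF(x)\ge(1-\epsilon)\rho_\sigma OPT-2G\max_{y\in P}\|y\|_1\sqrt{\ln n/T}.$$

*Proof.* Let $z^*$ be optimal. Some $y\in P$ has norm differing from $\|z^*\|_1$ by at least $(r_N-r_0)/2$. Moving at most a $2/N$ fraction of the way from $z^*$ to $y$ therefore reaches a point $z'$ of some slice $P_i$. By monotonicity and Lemma 5(a),
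$$F(z')\ge(1-2/N)^p\,OPT.$$
If $P_i$ is a single point, that point is a candidate output and both claims hold. Assume that $P_i$ has dimension $n'\ge1$, so that $r_i>0$.

(a) The set $Z=(1-1/N)z'+P_i/N$ lies in $P_i$ and has an $N^{-n'}$ fraction of its $n'$-dimensional volume. Every $z\in Z$ satisfies $F(z)\ge(1-1/N)^pF(z')$.

We claim that some step on $P_i$ has $\langle g,z-x\rangle\le0$ for some $z\in Z$. This is clear if some $g$ defines a constant function on $P_i$. Otherwise Lemma 2(c) applies at every step. Since $(1-1/e)^3<1/e$, the final set $C$ has less than an $N^{-n}$ fraction of the volume of $P_i$. So a point of $Z$ was removed, which proves the claim.

At that step Lemma 6 gives
$$F(x)\ge e^{-2p/N}(1-1/N)^p(1-2/N)^p\rho_\sigma OPT\ge(1-5p/N)\rho_\sigma OPT.$$

(b) On each slice with $r_i>0$, run RWG for the function $F(r_i\,\cdot)$ on $P_i/r_i$, with mass $w_j$ at $t_j$. A slice with $r_i=0$ contributes the point $0$. Return the best candidate. All queries lie in $[0,1]^n$. The proof of Theorem 1 applies with Lemma 6 in place of (3), comparison point $z'/r_i$, and gradient bound $r_iG$. ∎

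### 4.3 Number of Oracle Queries Needed to Exceed $\rho_\sigma$

We now solve the two-variable problem. For $0\le a\le1$ and $b\ge0$, define
$$\Phi^*(a,b)=1-h(b)\big[(1+b)^p-(a+b)^p\big],\qquad h(b)=\frac{e^{-\Lambda(b)}}{Q(b)}.$$
This function is continuous, and it is smooth where $b>0$. It satisfies $\Phi^*(1,b)=1$ and $\Phi^*(0,b)=1-e^{-\Lambda(b)}$. For $\sigma=0$ it is the familiar submodular example $1-(1-a)e^{-b}$.

**Lemma 7.** On $[0,1]\times(0,\infty)$, the function $\Phi^*$ satisfies (1) and $\partial_a\Phi^*\ge\partial_b\Phi^*\ge0$. The two partial derivatives are equal at $a=0$, and both are positive for $a<1$.

*Proof.* We have $h'=-\nu h$, where $\nu(b)=p(1+b)^{p-1}/Q(b)$. Put $s=a+b$ and $q(s,b)=s-b^ps^{1-p}$. Direct differentiation gives
$$\partial_a\Phi^*=p\,h\,s^{p-1},\qquad\partial_b\Phi^*=h\,s^{p-1}(p-\nu q).$$
With $y=b/s$, the partial derivatives of $q$ are
$$q_s=1+(p-1)y^p,\qquad q_b=-p\,y^{p-1}.$$
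As $a$ goes from $0$ to $1$, $q$ increases strictly from $0$ to $p/\nu$. This proves all the claims about first derivatives.

For $u=(1-\theta,\theta)$ with $\theta\in[0,1]$, condition (1) says that
$$\frac{u^T\nabla\Phi^*}{s^{p-1}}=p\,h-\theta\,\nu h\,q$$
has non-positive derivative along $u$. Along $u$, the variable $s$ grows at rate $1$ and $b$ at rate $\theta$. Writing $\omega(b)=-(\nu h)'/(\nu h)$, the derivative equals
$$-\theta\,\nu h\,\big[p+q_s+\theta(q_b-\omega q)\big].$$
The bracket is affine in $\theta$ and positive at $\theta=0$. So it suffices to prove
$$p+q_s+q_b\ge\omega(b)\,q. \tag{8}$$

At $a=0$, (8) reads $p\ge0$. At $a=1$ it holds with equality, because $\partial_b\Phi^*$ vanishes on the whole line $a=1$. For $a>0$,
$$\frac{p+q_s+q_b}{q}=\frac1b\cdot\frac{B(y)}{1-y^p},\qquad B(y)=(p+1)y+(p-1)y^{p+1}-p\,y^p.$$
We have $B(0)=0$, and (7) gives
$$B'(y)=p+1+(p^2-1)y^p-p^2y^{p-1}\ge1+(p-1)y^p>0.$$
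Hence $B(y)/(1-y^p)$ increases with $y$. For fixed $b$, the smallest value of $y$ occurs at $a=1$, where (8) is an equality. Thus (8) holds everywhere. ∎

As in [2], call $F$ *$\eta$-local* on $P$ if $u^T\nabla F(x+tu)\ge(1-\eta t)\,u^T\nabla F(x)$ whenever $t\in[0,1]$ and $x,u,x+tu\in P$.

**Theorem 4.** Let $\sigma\ge0$.

(a) $\rho(\mathcal R_\sigma)=\rho_\sigma$ for every $S\ge2$.

(b) For every $\epsilon>0$ there are $c,\eta>0$ such that, for all large $n$, there is a polytope $P=\{x\in[0,1]^n:\|x\|_1\le k\}$ with the following property. Let a randomized algorithm make at most $M$ exact queries, anywhere in $\mathbb R^n_{\ge0}$. Then for some monotone $\sigma$-OSS function $F$ on $\mathbb R^n_{\ge0}$, which satisfies $F(0)=0$ and is $\eta$-local on $P$, the algorithm reaches $(\rho_\sigma+\epsilon)OPT$ with probability at most $(M+1)e^{-cn}$.

*Proof.* **Extension to the quadrant.** Fix a small $\delta>0$ and let $y_0=\Phi^*(1-\delta,1+\delta)<1$. Let $\psi$ be a concave non-decreasing $C^2$ function that is the identity up to $y_0$ and constant from $(1+y_0)/2$ onward. Define
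$$\Phi_\delta(a,b)=\psi\big(\Phi^*(\min\{a,1\},\,b+\delta)\big),\qquad a,b\ge0.$$
This function is locally constant near each point with $a\ge1$, so it is $C^2$.

Shifting $b$ by $\delta$ preserves (1), since $\Phi^*$ is monotone and $1/(s+\delta)\le1/s$. Composing with $\psi$ also preserves (1), since $\psi'\ge0$ and $\psi''\le0$. By Lemma 7, $\Phi_\delta$ is therefore non-negative, monotone and OSS. It satisfies $D\Phi_\delta=0$ and $\partial_a\Phi_\delta\ge\partial_b\Phi_\delta$. As $\delta\to0$,
$$\Phi_\delta(0,0)\to0,\qquad\Phi_\delta(0,1)\to\rho_\sigma,\qquad\Phi_\delta(1,0)\to1.$$

**Part (a).** These limits give $\rho(\mathcal R_\sigma)\le\rho_\sigma$. For $S\ge2$ the triangle contains $[0,1]^2$. Apply Lemma 6 to any deceptive $\Phi$, with $x=(0,1)$ and $z=(1,0)$. The left side is non-positive, and letting $N\to\infty$ gives $\Phi(0,1)\ge\rho_\sigma\Phi(1,0)$.

**The instance for part (b).** Since $\lambda(t)\ge(t/(1+t))^{p-1}$, we have $\Lambda(b)\to\infty$. Also $\Phi^*(a,b)\ge1-e^{-\Lambda(b)}$. So there is $S_0\ge1$ such that $\Phi_\delta$ is constant on $\{a+b\ge S_0\}$.

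Apply Lemma 4 to $\Phi_\delta$ with the same $\delta$. The lemma applies for every $S$, so the resulting $\tilde\Phi$ is monotone and OSS on the whole quadrant. It is constant on $\{a+b\ge S_0\}$, and (5) gives $\partial_a\tilde\Phi\ge\partial_b\tilde\Phi$. Moreover,
$$\tilde\Phi(1,0)=\int\chi(\xi)\,\Phi^*(1-\xi,\xi+\delta)\,d\xi\to1\qquad\text{as }\delta\to0.$$

Let $\zeta$ be a concave non-decreasing $C^2$ function that is the identity up to $1$ and constant from $2$ onward. Let $k=\lfloor\delta n/(2S_0)\rfloor$, and let $A$ be a uniformly random $k$-element subset of $[n]$. Define
$$a(x)=\frac1k\sum_{i\in A}\zeta(x_i),\qquad b(x)=\frac1k\sum_{i=1}^nx_i-a(x),\qquad F_A(x)=\tilde\Phi(a(x),b(x))-\tilde\Phi(0,0).$$

**The instance is OSS and local.** For $u\ge0$, let $v$ be the derivative of $(a(x),b(x))$ along $u$. Since $0\le\zeta'\le1$, we have $v\ge0$, and $\|v\|_1/(a+b)=\|u\|_1/\|x\|_1$. Furthermore $u^T\nabla F_A=v^T\nabla\tilde\Phi$, and
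$$u^T\nabla^2F_Au=v^T\nabla^2\tilde\Phi\,v+\frac{\partial_a\tilde\Phi-\partial_b\tilde\Phi}{k}\sum_{i\in A}\zeta''(x_i)u_i^2\le v^T\nabla^2\tilde\Phi\,v.$$
So $F_A$ is monotone and $\sigma$-OSS on the orthant.

For $x\in P$, formula (5) averages partial derivatives of $\Phi^*$ at points of $[0,1-\delta]\times[\delta,1+\delta]$. On this compact set $\psi$ acts as the identity, and both partial derivatives are positive. Hence there are $c_1,c_2>0$, independent of $n$, such that for $x,u\in P$,
$$u^T\nabla F_A(x)\ge c_1\|u\|_1/k,\qquad|u^T\nabla^2F_A(x)u|\le c_2\|u\|_1^2/k^2\le c_2\|u\|_1/k.$$
Thus $F_A$ is $\eta$-local on $P$ with $\eta=c_2/c_1$.

**Indistinguishability.** Let $F^0(x)=\Phi_\delta(0,\sum_ix_i/k)-\Phi_\delta(0,0)$. If $\|x\|_1>S_0k$, then $F_A=F^0$ near $x$ for every $A$. Otherwise $\mathbb E\,a(x)\le\delta/2$, and the terms of $a(x)$ lie in $[0,2/k]$. By Lemma 2(b), $a(x)<\delta$ except with probability $e^{-\delta^2k/8}$. When $a(x)<\delta$, again $F_A=F^0$ near $x$.

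Now compare the runs on $F_A$ and $F^0$ as in Theorem 2. Except with probability $(M+1)e^{-\delta^2k/8}$, the output has value at most $\Phi_\delta(0,1)$. On the other hand,
$$OPT\ge F_A(\mathbf 1_A)=\tilde\Phi(1,0)-\Phi_\delta(0,0).$$
For small enough $\delta$, the ratio of these two numbers is below $\rho_\sigma+\epsilon$. ∎

**Lemma 8 (Size of the threshold).** For every $\sigma>0$ we have $\rho_\sigma<1-\exp(-4^{-\sigma})$. Moreover $4^\sigma\rho_\sigma\to1$ as $\sigma\to\infty$.

*Proof.* Put $y=t/(1+t)$. For $p>1$ and $t>0$, the strict form of (7) gives
$$\lambda(t)=\frac{p\,y^{p-1}(1-y)}{1-y^p}<y^{p-1}\big(p-(p-1)y\big)=\frac{d}{dt}\,\frac{t^p}{(1+t)^{p-1}}.$$
Hence $\Lambda(1)<2^{1-p}=4^{-\sigma}$. The substitution $\tau=(2y)^p$ gives
$$4^\sigma\Lambda(1)=\int_0^1\frac{d\tau}{(2-\tau^{1/p})(1-2^{-p}\tau)}.$$
This tends to $1$ by dominated convergence. Finally, $\rho_\sigma/\Lambda(1)\to1$ because $\Lambda(1)\to0$. ∎

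By Theorem 4 and Lemma 8, when $\sigma>0$ and $\epsilon$ is small, the ratio stated in [2] for $\alpha=1$ cannot be attained with subexponentially many queries. This remains true for $\eta$-local functions with a large enough constant $\eta$.

## 5 Conclusion

For every one-sided rule, over feasible sets of constant norm, the best ratio attainable with subexponentially many queries is determined by functions of two variables. Gradients weighted along a ray attain it up to an additive error proportional to the gradient bound, also under noise and online. For monotone OSS functions the ratio is $\rho_\sigma\sim4^{-\sigma}$ over arbitrary compact convex subsets of the cube, so an exponential loss in $\sigma$ is unavoidable.

Two cases lie outside these results. The first is non-monotone OSS maximization over down-closed subsets of the cube, where the upper faces of the cube affect the answer. The second is classes with third-order conditions, such as the one for which [1] obtains a ratio of order $1/\sigma$. Lemma 4 does not preserve such conditions.

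## Appendix A Examples of One-Sided Rules

Below, $u$ and $v$ range over $\Delta_n$, and $S\ge2$. Any union of one-sided rules is one-sided.

- **Concave functions.** The test $(u-v)^T\nabla^2F\,(u-v)\le0$ has a positive semidefinite $\Gamma$. A deceptive $\Phi$ satisfies $\Phi(1,0)\le\Phi(0,1)+D\Phi(1)\le\Phi(0,1)$. Hence $\rho=1$.

- **Monotone DR-submodular functions.** The test $u^T\nabla^2F\,v\le0$ has a non-negative $\Gamma$. These functions obey $\mathcal R_0$, and for $\sigma=0$ the function $\Phi_\delta$ of Theorem 4 is DR-submodular. This recovers the classical value $\rho=1-1/e$.

- **Monotone functions with $u^T\nabla^2F\,u\le\kappa\,u^T\nabla F$, where $\kappa>0$.** An example is $Z(\kappa x)$, where $Z$ is the multivariate independence polynomial of a graph. Here $\rho=1-e^{-\lambda_0}$, with $\lambda_0=\kappa/(e^\kappa-1)$.

  *Proof.* Let $\Phi$ be deceptive. Integrating the rule in the variable $a$ gives
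  $$\partial_b\Phi(0,t)\ge\partial_a\Phi(0,t)\ge\lambda_0\big(\Phi(1,t)-\Phi(0,t)\big)\ge\lambda_0\big(\Phi(1,0)-\Phi(0,t)\big).$$
  So $\Phi(0,1)\ge(1-e^{-\lambda_0})\Phi(1,0)$.

  Conversely, for $a\le1$ take $\Phi=1-e^{-\lambda_0b}(e^\kappa-e^{\kappa a})/(e^\kappa-1)$. It is monotone, with $D\Phi=0$ and $\partial_a^2\Phi=\kappa\,\partial_a\Phi$. Its other second derivatives are non-positive, so it obeys the rule. Also $\Phi(1,b)=1$ and $\Phi(0,1)=1-e^{-\lambda_0}$. Extend it past $a=1$ by composing with $\psi$ as in Theorem 4, and let $y_0\to1$. ∎

## Appendix B Rules That Are Not One-Sided

Lower bounds on the Hessian are not one-sided. Examples are $u^T\nabla^2F\,v\ge0$ and the locality condition $u^T\nabla^2F\,u\ge-\eta\,u^T\nabla F$. They can be handled if the algorithm also uses second derivatives.

Call a rule *strictly feasible* if there is a $C^2$ function $g_0$ such that $\mathcal C$ contains a neighbourhood of $g_0(a+b)$ in the $C^2$ norm. For example, take $\mathcal R_\sigma$ with $\sigma>0$, together with the two conditions above. This rule is strictly feasible, with $g_0(s)=e^{\kappa s}$ for any $0<\kappa<2\sigma/S$.

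Define $\rho^=$ as in Definition 4, with $D\Phi=0$ in place of $D\Phi\le0$. The function $g_0(a+b)$ shows that $\rho^=\le1$.

**Theorem 5.** Let $\mathcal R$ be any strictly feasible rule. Then the conclusion of Theorem 2 holds with $\rho^=$ in place of $\rho$. Conversely, there are a constant $C_{\mathcal R}$ and an algorithm with $T+1$ exact queries such that
$$\mathbb EF(\hat x)\ge\rho^=\,OPT-C_{\mathcal R}\,G\sqrt{\ln n/T}.$$
Here $G$ is a known bound on $\|\nabla F(0)\|_\infty$ and on $\|\nabla^2F(tx)x\|_\infty$ for $x\in P$ and $t\in[0,S]$.

*Proof.* If $D\Phi=0$, the last term of (6) vanishes. The proofs of Lemma 4 and Theorem 2 then use no assumption on the rule. This gives the lower bound.

For the algorithm, let $J(\Phi)=\Phi(0,1)-\rho^=\Phi(1,0)$. For $f\in C^1[0,S]$, define
$$V(f)=\inf\{J(\Phi):\Phi\in\mathcal C,\ D\Phi+f=0\}.$$
By strict feasibility there is a constant $C_1$ such that
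$$\Phi_f(a,b)=C_1\|f\|_{C^1}\,g_0(a+b)+\int_0^bf$$
lies in $\mathcal C$ for every $f$. It satisfies $D\Phi_f=-f$ and $J(\Phi_f)\le C_2\|f\|_{C^1}$ for a constant $C_2$.

If $\Phi$ is feasible for $V(f)$, then $D(\Phi+\Phi_{-f})=0$, so $J(\Phi)\ge-C_2\|f\|_{C^1}$. Thus $V$ is sublinear and $|V(f)|\le C_2\|f\|_{C^1}$.

The Hahn–Banach theorem gives a bounded linear functional $\ell\le V$ on $C^1[0,S]$. It has the form $\ell(f)=w_0f(0)+\int f'\,dw$, with $w_0\in\mathbb R$ and $w$ a finite signed measure. As in Lemma 3, $\ell(D\Phi)\ge-J(\Phi)$ for all $\Phi\in\mathcal C$. Taking $\Phi(a,b)=F(az+bx)$ gives
$$\Big\langle w_0\nabla F(0)+\int\nabla^2F(tx)x\,dw(t),\ z-x\Big\rangle\ge\rho^=F(z)-F(x).$$

Query $\nabla F(0)$ once. In each step, sample $t$ in proportion to the total variation measure of $w$, and weight $\nabla^2F(tx)x$ by the sign of $w$ at $t$ and by its total variation. Adding $w_0\nabla F(0)$ gives an unbiased estimate of the vector on the left. Its $\ell_\infty$-norm is at most a constant multiple of $G$. The proof of Theorem 1 now applies to these estimates. ∎

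## References

[1] M. Ghadiri, R. Santiago, B. Shepherd. Beyond submodular maximization via one-sided smoothness. SODA 2021. arXiv:1904.09216.

[2] H. Zhang, Y. Cheng, C. Wu, D. Xu, D. Du. Parallel algorithms for maximizing monotone one-sided σ-smooth functions. arXiv:2206.05841, 2022.

[3] M. Pedramfar, V. Aggarwal. γ-weakly θ-up-concavity: a unified framework for non-convex optimization beyond DR-submodular and OSS functions. arXiv:2602.13506, 2026.

[4] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput. 43, 2014.

[5] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML 2022.

[6] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS 2024.

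[7] G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. 3, 1978.

[8] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.

[9] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput. 42, 2013.

[10] The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[11] The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[12] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[13] S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn. 4, 2012.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

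[15] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1960.
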